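# The number of roots of the likelihood equations under a Gamma mixture model with a structural shape parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite Gamma mixtures with a structural (common and unknown) shape parameter are used to model incomes and other positive data. Their maximum likelihood estimator is consistent, but numerical methods deliver only roots of the likelihood equations. We determine how many roots there are and how accurate they are. The data are a random sample of size $n$ from such a mixture with $m^*$ components and shape $r^*$, and the fitted order $m=m^*+k\ge m^*$ is fixed. A root must have $m$ distinct components with positive weights, and the parameters are otherwise unrestricted. When $k=0$, there is almost surely exactly one root for all large $n$. When $k\ge1$, the number of roots is asymptotic in probability to
$$\frac1{k!}\Big(\frac{\sqrt{3r^*+2}}{4\pi r^*}\log n\Big)^k,$$
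and we give the corresponding counts of local maxima and saddle points. Every root estimates the density and the shape at the rate $\sqrt{\log n/n}$. Estimating the shape is essential. If it is held at its true value, a correctly specified two-component model has an inconsistent local maximum with probability bounded away from zero.

## 1. Introduction

A population made up of several groups is commonly described by a finite mixture. For positive measurements, a natural choice is the Gamma mixture of order $m$,
$$f(x;r,G)=\sum_{j=1}^m\alpha_j\frac{x^{r-1}e^{-x/\theta_j}}{\theta_j^r\,\Gamma(r)},\qquad x>0.$$
The mixing distribution $G$ puts mass $\alpha_j$ on the scale $\theta_j$. The shape $r$ is unknown and shared by all components, and is called structural.

He and Chen (2020) used the approach of Kiefer and Wolfowitz (1956) to prove that the maximum likelihood estimator (MLE) of $(r,G)$ is strongly consistent. To compute it, they ran the EM algorithm from many initial values and kept the best result. Each run seeks only a root of the likelihood equations. A theorem about the global maximum does not say how many other roots there are, or what is lost by stopping at one of them.

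Such questions have exact answers in few models. The classical example is the Cauchy location model, where the number of false maxima is asymptotically Poisson (Reeds, 1985). For normal mixtures, Améndola et al. (2016) constructed samples with arbitrarily many stationary points, and Cox (2018) proved that the global maximizer is almost surely unique. Jin et al. (2016) and Chen et al. (2020) studied local maxima of the population likelihood with fixed weights. A recent preprint (arXiv:2612.34252) proves global convergence of population EM for univariate normal mixtures with free weights. Population results do not control roots created by sampling noise. Seidel and Ševčíková (2004) found such roots to be frequent in simulations of exponential mixtures. We know of no earlier asymptotic count of all the roots in a finite mixture model.

We obtain this count for a correctly specified model fitted with a fixed order $m\ge m^*$. At the true order, the MLE is eventually the only root with $m$ distinct components and positive weights. Each excess component multiplies the number of roots by a factor of order $\log n$, and the constants depend only on $r^*$. All these roots are consistent, with explicit rates. The theorem of He and Chen therefore extends from the global maximizer to every root.

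Section 2 collects the properties and inequalities that we need. Section 3 shows that all roots lie close to the true distribution. Section 4 states and proves the counting theorem. Section 5 draws consequences for computation and treats a known shape. Section 6 discusses the scope of the results.

## 2. Properties of the likelihood equations

### 2.1 Preparation

We work with the rate $\lambda=1/\theta$. Let $f_{r,\lambda}(x)=\lambda^rx^{r-1}e^{-\lambda x}/\Gamma(r)$, and write a mixture as
$$f(x)=\sum_{j=1}^m\alpha_jf_{r,\lambda_j}(x)=x^{r-1}h(x),\qquad h(x)=\sum_{j=1}^mc_je^{-\lambda_jx}.$$
Throughout, $x_1,x_2,\ldots$ are independent with density $f^*=x^{r^*-1}h^*$, which has $m^*$ distinct components with positive weights. After rescaling the data, we take $1=\lambda_1^*<\cdots<\lambda_{m^*}^*$. Then $e^xh^*(x)$ is bounded away from $0$ and $\infty$.

Let $\ell_n(f)=\sum_i\log f(x_i)$. A **root of order $m$** is a stationary point of $\ell_n$ on the $2m$-dimensional set
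$$r>0,\qquad \alpha_j>0,\qquad \textstyle\sum_j\alpha_j=1,\qquad 0<\lambda_1<\cdots<\lambda_m .$$
Coincident components must be excluded, since splitting a component of a lower-order root produces a continuum of stationary points.

We write $P_n$, $P^*$ and $P_f$ for expectation under the empirical distribution, $f^*$ and $f$. We put $L=\log n$. The norm $|\cdot|$ of a vector is the maximum norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

Differentiation shows that $f$ is a root if and only if
$$(P_n-P_f)s=0\quad\text{for}\quad s=\log x,\quad s=\frac{e^{-\lambda_jx}}{h},\quad s=\frac{xe^{-\lambda_jx}}{h}\qquad(j\le m).\tag{2.1}$$
Let $w_j=\alpha_jf_{r,\lambda_j}/f$, let $\mu_j=r/\lambda_j$, and let $\psi$ be the digamma function. An equivalent form is
$$\alpha_j=P_nw_j,\qquad \alpha_j\mu_j=P_n(xw_j),\qquad \log r-\psi(r)=\sum_j\alpha_j\log\mu_j-P_n\log x.\tag{2.2}$$
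In particular, every $\mu_j$ lies between the extreme order statistics $x_{(1)}$ and $x_{(n)}$.

### 2.2 Zeros of the gradient function

For $P=P_n$ or $P=P^*$, the gradient function of Lindsay (1983) is
$$D(\lambda)=P(f_{r,\lambda}/f)-1 .$$

**Lemma 2.1.** *Suppose that $f$ satisfies (2.1) with $P$ in place of $P_n$. Then $D(\lambda_j)=D'(\lambda_j)=0$ for all $j$. If $D$ has finitely many zeros on $[\min_j\lambda_j,\infty)$, then it takes both signs there.*

*Proof.* The first claim restates the equations for the weights and rates. The integrals of Dirichlet and Frullani give
$$\int_0^\infty\{e^{-zt}-(1+t)^{-r}\}\frac{dt}t=\psi(r)-\log z,$$
and the integral of the absolute value is at most $C+|\log z|$. Taking $z=\lambda x$, we obtain
$$\partial_rf_{r,\lambda}=-\int_0^\infty\{f_{r,\lambda(1+t)}-f_{r,\lambda}\}\frac{dt}{t(1+t)^r}.$$
Fubini's theorem applies because $w_j\le1$. The shape equation $P(\partial_rf/f)=0$ becomes
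$$\sum_j\alpha_j\int_0^\infty D(\lambda_j(1+t))\frac{dt}{t(1+t)^r}=0 .$$
This proves the second claim. ∎

The next lemma is a form of Laguerre's rule of signs (Karlin, 1968). In Sections 2.2 and 3, zeros are counted with multiplicity.

**Lemma 2.2.** *Let $\sigma\neq0$ be a signed measure such that $F(z)=\int e^{-zx}\sigma(dx)$ converges absolutely on an open interval. Suppose $q\sigma\ge0$ for a nonzero polynomial $q$ of degree $p$ with real roots. Then $F$ has at most $p$ zeros on the interval.*

*Proof.* If $q\sigma=0$, then $\sigma$ has at most $p$ support points. We replace $q$ by a polynomial of lower degree, with suitable sign, that vanishes at all but one of them. We may thus assume $q\sigma\ne0$, so that $q(-d/dz)F>0$. By Rolle's theorem, each linear factor of this operator lowers the number of zeros by at most one. ∎

**Lemma 2.3.** *Let $f_0=x^{r_0-1}h_0\ne f^*$ have $m_0$ distinct components and smallest rate $\underline\lambda$. Its gradient function $D_0$ under $P^*$ is finite exactly for $\lambda>(\underline\lambda-1)_+$. It has at most $2m_0$ zeros there if $r_0\ge r^*$, and at most $2m^*$ zeros if $r_0<r^*$.*

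*Proof.* The domain can be read from
$$D_0(\lambda)=\frac{\lambda^{r_0}}{\Gamma(r_0)}\int e^{-\lambda x}\,\frac{f^*-f_0}{h_0}\,dx .$$
If $r_0\ge r^*$, then $x^{r^*-r_0}h^*(x)$ is the Laplace transform of a positive measure. Apply Lemma 2.2 to $x^{r^*-r_0}h^*-h_0$, taking $q$ monic with a double root at each rate of $f_0$. It follows that $f^*-f_0$ has at most $2m_0$ zeros. If $r_0<r^*$, exchanging the two densities gives at most $2m^*$ zeros. Now apply Lemma 2.2 to the displayed integral, with the roots of $q$ at the sign changes of $f^*-f_0$. ∎

Lemmas 2.1 and 2.3 both reflect the fact that a Gamma density is a scale mixture of Gamma densities with larger shape (compare Gleser, 1989). Counting sign changes in mixture problems follows Lindsay and Roeder (1993, 1997).

### 2.3 Inequalities

The following three lemmas are used in Section 4.

**Lemma 2.4.** *Suppose $\prod_{a=1}^K(d/dx+\zeta_a)W=0$, where $0\le\zeta_a\le\bar\zeta$. For distinct real $y_1,\ldots,y_K$ and real $x$,*
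$$|W(x)|\le\sum_{b=1}^K|W(y_b)|\,e^{\bar\zeta(y_b-x)_+}\prod_{b'\ne b}\Big|\frac{x-y_{b'}}{y_b-y_{b'}}\Big| .$$

*Proof.* By continuity we may take the $\zeta_a$ distinct. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that $\det(e^{-\zeta_ay_b})$ is a nonzero constant times
$$\prod_{a<b}(\zeta_b-\zeta_a)(y_b-y_a)\int\exp\Big(-\sum_{a,b}\zeta_ay_b|U_{ab}|^2\Big)dU,$$
where $dU$ is Haar measure on the unitary group. Replacing $y_b$ by $x$ multiplies the integral by at most $e^{\bar\zeta(y_b-x)_+}$. Cramer's rule gives the result. ∎

**Lemma 2.5.** *Let $U_{bi}$, for $b\le d$ and $1\le i\le N_b$, be independent and uniform on $(0,1)$. Let $\sigma_b>0$, and let $\gamma_b:(0,1)\to\mathbb R^d$ be smooth with $|\gamma_b'-e_b|\le1/(2d)$, where $e_b$ is the $b$th unit vector. Then for all $y$ and $\delta>0$,*
$$\Pr\Big\{\Big|\sum_{b,i}\sigma_b\gamma_b(U_{bi})-y\Big|\le\delta\Big\}\le\prod_{b=1}^d\frac{7\delta}{\sigma_b\sqrt{N_b}} .$$

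*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Write $U_{bi}=\Phi(Y_{bi}+Y_b/\sqrt{N_b})$, where the $Y_{bi}$ are the centered residuals of a standard normal sample and $Y_b$ is an independent standard normal variable. Condition on the residuals, and put $V_b=N_b^{-1/2}\sum_iU_{bi}$.

A change in $Y_b$ moves all the $U_{bi}$ in the same direction. Hence a change in $(Y_1,\ldots,Y_d)$ changes the vector sum by at least $\frac12\max_b\sigma_b\sqrt{N_b}\,|\Delta V_b|$ in norm. The event therefore confines each $V_b$ to an interval of length $4\delta/(\sigma_b\sqrt{N_b})$.

By Jensen's inequality, $dV_b/dY_b\ge\varphi(Y_b)/B_b$, where $B_b=\exp\{\sum_iY_{bi}^2/(2N_b)\}$. Thus the $V_b$ are conditionally independent with densities at most $B_b$. The $B_b$ are independent, and the chi-square moment generating function gives $\mathbb EB_b\le\sqrt e$. Finally, $4\sqrt e<7$. ∎

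The last lemma combines polynomial approximation with Bézout's theorem, in the manner of Yomdin and Comte (2004).

**Lemma 2.6.** *Let $S$ be a random holomorphic map from $\{\xi\in\mathbb C^d:|\xi|<2\}$ to $\mathbb C^{d+1}$ that is real at real points. Let $\mathcal K\subset[-1,1]^d$, let $E$ be an event, and let $A$ be sufficiently large in terms of $d$. Assume that*

*(a) $\mathbb E|S(\xi)|\le A$ for all $\xi$;*

*(b) $\Pr\{E,\ |S(\xi)|\le\delta\}\le A\delta^d$ for all $\delta>0$ and all real $\xi$ within $1/A$ of $\mathcal K$.*

*Then the probability that $E$ occurs and $S$ has more than $C(\log A)^d$ zeros in $\mathcal K$ is at most $C/A$, where $C$ depends only on $d$.*

*Proof.* By the mean value inequality and Markov's inequality, $|S|\le A^2$ on $|\xi|\le3/2$ except with probability $C/A$. The first two derivatives are then at most $CA^2$ on $|\xi|\le5/4$.

Put $\eta=A^{-2d-2}$. Suppose that the Jacobian has a singular value below $\eta$ at a zero in $\mathcal K$. Then $|S|\le CA^2\eta^2$ on a box about this zero with sides $\eta,\eta^2,\ldots,\eta^2$. By (b), the expected volume, on $E$, of such points within $1/A$ of $\mathcal K$ is at most $CA^{2d+1}\eta^{2d}$. This case therefore has probability at most $CA^{2d+1}\eta=C/A$.

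Otherwise, the Cauchy–Binet formula shows that at each zero some $d$ coordinates of $S$ have a Jacobian whose inverse is bounded by $A^C$. Fix such a set of coordinates. By the inverse function theorem, the corresponding zeros persist as distinct nonsingular zeros under any perturbation of $C^1$ size $A^{-C'}$, for $C'$ large. Replacing $S$ by its Taylor polynomial of degree $C\log A$ is such a perturbation. Bézout's theorem bounds the number of its nonsingular zeros by $(C\log A)^d$. ∎

## 3. Range of the roots

Fix $m\ge m^*$. The count requires two steps:

(a) show that all roots lie in a small neighborhood of $f^*$;

(b) count the roots in that neighborhood.

This section carries out (a). The main difficulty is that a component of a root may have a vanishing weight and a rate tending to $0$ or $\infty$.

**Lemma 3.1.** *Almost surely, $r\to r^*$ and $G\to G^*$ weakly, uniformly over all roots of order $m$.*

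*Proof.* Almost every sample path has the following properties.

- The empirical distribution function has uniform error $O(n^{-1/3})$.
- For large $n$, $n^{-3/r^*}\le x_{(1)}\le x_{(n)}\le3L$.
- The sequences $P_n\{e^x(1+x)^{-r^*-1}\}$ and $P_nx^{-s}$, for each $0<s<r^*$, are bounded.

Fix such a path. The last property gives the uniform integrability needed in the limits below.

*Step 1: the shape stays in a compact interval.* The function $\log r-\psi(r)$ decreases from $\infty$ to $0$. By (2.2) and Jensen's inequality, its value at a root is at most $\log P_nx-P_n\log x$. It also equals
$$P_n\sum_jw_j\{x/\mu_j-1-\log(x/\mu_j)\}.$$
This is bounded away from zero, since any $m$ sufficiently short intervals contain fewer than half of the $\log x_i$ for large $n$.

*Step 2: limits of roots.* Take a sequence of roots along which $r\to r_0$, all weights converge, and $\lambda_j\to\lambda_{0j}\in[0,\infty]$. By (2.2) and Jensen's inequality,
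$$\alpha_j(\mu_j+\mu_j^{-s})\le P_n(x+x^{-s})\le C.\tag{3.1}$$
Thus a component with positive limiting weight has $0<\lambda_{0j}<\infty$, and every other component has $\alpha_j\log\mu_j\to0$. Hence $f$ converges locally uniformly to a mixture $f_0=x^{r_0-1}h_0$ that satisfies (2.2) under $P^*$. By identifiability, it suffices to show that $f_0=f^*$. Suppose not, and use the notation of Lemma 2.3.

If $r_0\ge r^*$, the double zeros at the $m_0$ rates of $f_0$ exhaust the zeros allowed by Lemma 2.3. Then $D_0$ does not change sign, contrary to Lemma 2.1. Hence $r_0<r^*$.

*Step 3: no rate escapes.* For every $j$ we have
$$\Gamma(r)=\lambda_j^rP_n(e^{-\lambda_jx}/h),\qquad h(x)\ge ce^{-(\underline\lambda+o(1))x}.\tag{3.2}$$
Suppose $\lambda_j\to\infty$, and take $r_0<s<r^*$. Then
$$\Gamma(r)\le C\lambda_j^rP_ne^{-\lambda_jx/2}\le C\lambda_j^{r-s}P_nx^{-s}\to0,$$
which is impossible.

Suppose $\lambda_j\to0$. Put $u=\lambda_j^{-\gamma}$, where $r_0/r^*<\gamma<1$. Since $\mu_j\le3L$, we have $u=o(L)$, and so $P_n(e^x;1\le x\le u)\ge cu^{r^*}$. The function $\phi(x)=e^xh(x)$ is log-convex, and $\phi(1)$ has a finite positive limit. By (3.2),
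$$\max\{\phi(1),\phi(u)\}\ge c\lambda_j^ru^{r^*}\to\infty .$$
Log-convexity now gives $\phi(x)\ge ce^{x/u}$ for $x\ge u$. The probability measure $w_jP_n/\alpha_j$ has mean $\mu_j$, and its density with respect to $P_n$ is at most $Ce^x/\phi(x)$. Therefore
$$\mu_j/2\le CP_n(xe^{x-x/u};\,x>\mu_j/2)\le C\sup_{x>\mu_j/2}x^{r^*+2}e^{-x/u}\to0 .$$
This is also impossible.

*Step 4: counting zeros.* All $m$ limits $\lambda_{0j}$ are now finite and positive. Fatou's lemma gives $D_0(\lambda_{0j})\le0$, so they lie in the domain of $D_0$. By (3.2), the sample gradient functions converge to $D_0$ locally uniformly on $\operatorname{Re}\lambda>(\underline\lambda-1)_+$.

By Hurwitz's theorem, $D_0$ has a zero of multiplicity at least $2p$ wherever $p$ of the rates accumulate. These account for $2m\ge2m^*$ zeros. By Lemma 2.3 there can be no others, and every multiplicity is even. This contradicts Lemma 2.1. ∎

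To obtain a rate, fix $0<\rho\le1/(12m)$ smaller than half of every gap between true rates. Define the clusters $J_l=\{j:|\lambda_j-\lambda_l^*|\le\rho\}$, and put $z_j=\lambda_j-\lambda_l^*$ for $j\in J_l$. Let $J_0$ contain the remaining indices. Set $H^2=\int(\sqrt f-\sqrt{f^*})^2$ and
$$\Xi=|r-r^*|+\sum_{l=1}^{m^*}\Big\{\Big|\sum_{J_l}\alpha_j-\alpha_l^*\Big|+\Big|\sum_{J_l}\alpha_jz_j\Big|+\sum_{J_l}\alpha_jz_j^2\Big\}+\sum_{J_0}\alpha_j .$$
The next lemma uses the strong identifiability argument of Chen (1995).

**Lemma 3.2.** *If $\Xi$ is sufficiently small, then $\Xi\le CH$.*

*Proof.* Otherwise there is a sequence with $\Xi\to0$ and $\int|f-f^*|/\Xi\to0$. Expand each component in $J_l$ to first order about $\lambda_l^*$, with a second divided difference as remainder. Along a subsequence, $(f-f^*)/\Xi$ converges pointwise to
$$a\,\partial_rf^*+\sum_l(a_lf_{r^*,\lambda_l^*}+a_l'\,\partial_\lambda f_{r^*,\lambda_l^*})+\sum_l\sum_{J_l}b_jf_{r^*,\cdot}[\lambda_l^*,\lambda_l^*,\lambda_{0j}]+\sum_{J_0}b_jf_{r^*,\lambda_{0j}} .$$
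Here $b_j\ge0$, the absolute values of the coefficients sum to one, and $f_{r^*,0}=f_{r^*,\infty}=0$.

The limit vanishes by Fatou's lemma. Only its first term contains $\log x$, so $a=0$. Linear independence of the functions $x^ie^{-\lambda x}$ gives $b_j=0$ whenever $0<\lambda_{0j}<\infty$, and then $a_l=a_l'=0$. Since the weights sum to one, $\sum_{J_0}b_j=-\sum_la_l=0$. All coefficients vanish, a contradiction. ∎

**Theorem 3.1.** *Let $m\ge m^*$ be fixed. There is a constant $C$ such that, almost surely for all large $n$, every root of order $m$ satisfies*
$$H+\Xi\le C\sqrt{L/n}.\tag{3.3}$$
*In particular, $|r-r^*|\le C\sqrt{L/n}$ and $\int|G(\theta)-G^*(\theta)|e^{-\theta}d\theta\le C(L/n)^{1/4}$.*

*Proof.* Put $\epsilon=H+\sqrt{L/n}$. We first show that, uniformly over roots,
$$P_n(f^*/f)-1=o(\epsilon^2).\tag{3.4}$$
It suffices to consider a sequence of roots whose weights and rates converge in $[0,\infty]$. Let
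$$D_n(r',\lambda)=(P_n-P_f)(f_{r',\lambda}/f).$$

Take $(r',\lambda)$ in a small fixed neighborhood of the points $(r^*,\lambda_l^*)$. By Lemma 3.1, $f_{r',\lambda}/f$ and its derivatives in $(r',\lambda)$ up to order three are bounded by $C(x^{-\eta}+e^{\eta x})$, with $\eta$ as small as we wish. So are the functions $w_j\log x$.

All these functions have the form $x^ae^{-\lambda x}p(x,\log x)/h(x)$, with $p$ a polynomial of bounded degree. This family is definable in the real exponential field, and hence is a VC-subgraph class (Wilkie, 1996; Laskowski, 1992). Such a class with a square-integrable envelope obeys the uniform law of the iterated logarithm (Dudley and Philipp, 1983). Thus $(P_n-P^*)g=o(\epsilon)$ uniformly over these functions $g$, almost surely.

We also have
$$|(P^*-P_f)g|\le H\Big\{2\int g^2(f+f^*)\Big\}^{1/2}.$$
For the derivatives of $f_{r',\lambda}/f$ the integral is bounded, because $gf$ is a derivative of $f_{r',\lambda}$. Hence $D_n$ and its first three derivatives are $O(\epsilon)$ on the neighborhood. For $g=w_j\log x$ with $\alpha_j\to0$, the integral tends to zero by (3.1) and dominated convergence. For such components,
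$$\alpha_j\partial_rD_n(r,\lambda_j)=(P_n-P_f)(w_j\log x)=o(\epsilon).$$
The other rates converge to true rates. The shape equation $\sum_j\alpha_j\partial_rD_n(r,\lambda_j)=0$ therefore yields
$$\sum_l\alpha_l^*\partial_rD_n(r,\lambda_l^*)=o(\epsilon).$$

Next, $D_n(r,\cdot)$ has a double zero at each $\lambda_j$. If only one rate converges to $\lambda_l^*$, Lemma 3.2 gives $z_j=O(\epsilon)$ for it, and so $D_n(r,\lambda_l^*)=O(\epsilon^3)$. If several do, one has $z_j^2=O(\epsilon)$ and another has $z_{j'}=o(1)$. Then $D_n(r,\lambda_l^*)=O(\epsilon z_j^2|z_{j'}|)=o(\epsilon^2)$.

The left side of (3.4) is $\sum_l\alpha_l^*D_n(r^*,\lambda_l^*)$. Expanding it about $r$, with $r^*-r=O(\epsilon)$, proves (3.4). By Jensen's inequality,
$$\ell_n(f)-\ell_n(f^*)\ge-o(n\epsilon^2).$$

We finish with the bracketing argument of Wong and Shen (1995). All roots have $r$ in a compact interval and $|\log\lambda_j|\le CL$. Divide this parameter set into cubes of side $n^{-3}$ in $(r,\alpha,\log\lambda)$. The supremum $\bar f$ of the densities in a cube satisfies $\int(\bar f-f)\le n^{-2}$, and hence $\int(\bar ff^*)^{1/2}\le1-H^2/2+1/n$. Apply Markov's inequality to $\prod_i(\bar f/f^*)^{1/2}(x_i)$ for each of the $n^{O(1)}$ cubes. By the Borel–Cantelli lemma, eventually
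$$\ell_n(f)-\ell_n(f^*)\le-nH^2+CL .$$
The two bounds give $nH^2\le CL$, and Lemma 3.2 gives (3.3). The last claim follows because the integral in it is at most $C\sqrt\Xi$. ∎

## 4. Number of roots

With step (a) complete, we can state the main result. Let $N_n$ be the number of roots of order $m$. Let $N_{n,i}$ be the number at which the Hessian of $\ell_n$ is nonsingular with exactly $i$ positive eigenvalues. Define
$$\kappa_\pm=\frac{\sqrt{3r^*+2}\pm\sqrt{r^*}}{8\pi r^*}.$$

**Theorem 4.1.** *Suppose the data are a random sample from a Gamma mixture with structural shape $r^*$ and exactly $m^*$ components. Let $m=m^*+k$ be fixed.*

*(a) If $k=0$, then almost surely $N_n=1$ for all large $n$, and the root is the MLE.*

*(b) If $k\ge1$, then in probability*
$$\frac{N_n}{(\log n)^k}\to\frac{(\kappa_++\kappa_-)^k}{k!},\qquad \frac{N_{n,i}}{(\log n)^k}\to\frac{\kappa_+^{k-i}\kappa_-^i}{(k-i)!\,i!}\quad(0\le i\le k).$$
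*In particular, the number of roots that are local maxima is $\{1+o_p(1)\}(\kappa_+\log n)^k/k!$.*

*Proof of (a).* The Fisher information at the true parameter is positive definite, by the linear independence used in Lemma 3.2. By the uniform law of large numbers, $\ell_n$ is eventually strictly concave on a fixed ball about that parameter. Lemma 3.1 places every root in this ball, so there is at most one. The MLE is consistent (He and Chen, 2020), so it eventually lies in the ball and is a root. ∎

Part (b) occupies the rest of the section. Sections 4.1 and 4.2 show that few roots can have log rates in any given unit cube. Section 4.3 counts the roots whose excess rates are far apart.

### 4.1 Local coordinates

We write $a\preceq b$ if $|a|\le L^Cb$ for all large $n$, where $C$ depends only on $m$ and $f^*$. We write $a\succeq b$ for $b\preceq a$. Put
$$x_-=n^{-1/r^*}/L,\qquad T=L+r^*\log L,\qquad \mathcal X=[x_-,T],\qquad \nu(x)=nx^{r^*}e^{-x}.$$
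Up to a bounded factor, $\nu$ is the expected number of observations per unit of $\log x$. On $\mathcal X$ we have $1\preceq\nu\le Cn$. Define the envelope
$$\beta(x)=\begin{cases}1,&x<x_-,\\ e^{-x}\nu(x)^{-1/2},&x\in\mathcal X,\\ e^{-T-(x-T)/L^2},&x>T.\end{cases}$$
If $r-r^*\preceq n^{-1/2}$, direct integration gives
$$\int_{\mathcal X}(1+|\log x|)|x^{r-1}|\beta\preceq n^{-1/2},\qquad \int_{\mathcal X^c}(1+|\log x|)|x^{r-1}|\beta\preceq n^{-1}.\tag{4.1}$$

Let $K=3m^2$, and let $E$ be the event on which the following hold.

**E1.** The $K$ smallest observations are at least $x_-$ apart and lie within a factor $\sqrt{\log L}$ of $n^{-1/r^*}$. Also $x_{(n)}\le T$.

**E2.** Every interval $I$ with $nP^*(I)\ge L^2$ contains at least $nP^*(I)/4$ observations.

We have $\Pr(E)\to1$. For E1, the scaled smallest observations converge in law to distinct positive variables, and $nP^*(x>T)=O(1/L)$. For E2, apply Chernoff's bound to a partition into intervals with expected counts between $L^2/8$ and $L^2/4$.

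Call a mixture of order $m$ *admissible* if it satisfies (3.3) and
$$1/(CL)\le\lambda_j\le C\sqrt{\log L}\;n^{1/r^*}\qquad\text{for all }j.$$
With probability tending to one, all roots are admissible. We cover the admissible mixtures by boxes in $d=2m$ coordinates. Each box is identified with $[-1,1]^d$, and its *complex extension* is $|\xi|<2$.

Write $f=x^{r-1}h/\Lambda$ with $\Lambda=\int x^{r-1}h$, and scale $h$ so that $\sum_{J_1}c_j=c_1^*$. The scaling factor is $1+O(\sqrt{L/n})$. The first coordinate is $r$, with center $r^*$ and radius $Ln^{-1/2}$.

*Clusters.* For a cluster $J_l$ of size $p$, put
$$M_s=\sum_{J_l}c_jz_j^s,\qquad q(z)=\prod_{J_l}(z-z_j)=z^p+q_{p-1}z^{p-1}+\cdots+q_0 .$$
Its coordinates are $M_0-c_l^*,M_1,\ldots,M_p$, with radius $Ln^{-1/2}$, and $q_{p-i}$ for $1\le i<p$, with radius $12^{-i}$. All are centered at zero, and $M_0$ is omitted when $l=1$. By (3.3), these ranges cover the admissible mixtures.

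With $q_p=1$, the relations $\sum_{i=0}^pq_iM_{s+i}=0$ for $s\ge0$ determine $q_0$ and all higher moments as holomorphic functions of the coordinates. On the complex extension, $q_0=O(Ln^{-1/2})$ and the roots of $q$ have modulus at most $1/4$. Induction gives $|M_s|\le CLn^{-1/2}4^{-s}$ for $s\ge1$. The cluster therefore contributes to $h$ the term
$$e^{-\lambda_l^*x}\sum_{s\ge0}M_s\frac{(-x)^s}{s!}=c_l^*e^{-\lambda_l^*x}+O(Ln^{-1/2}e^{-3x/4}),\tag{4.2}$$
with the same error bound for two derivatives in $x$.

*Other components.* One of the points $\lambda^\dagger=1/2+2i/L$, $0\le i\le m$, is at distance at least $1/L$ from all the rates. Call a rate *fast* if it exceeds $\lambda^\dagger$ and *slow* otherwise. Cluster rates are fast.

For $j\in J_0$, cover the range of $\lambda_j$ by intervals with centers $\lambda_j^0$ and radii
$$\min(\lambda_j^0,|\lambda_j^0-\lambda^\dagger|)/(\log L)^2 .$$
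We need $O((\log L)^3)$ intervals for $\lambda_j\le e$, and $O((\log L)^2)$ for each further unit of $\log\lambda_j$. Define the coordinate $b_j$ by
$$c_je^{-\lambda_jx}=\begin{cases}b_j\,n^{-1/2}(\lambda_j^0)^{r^*/2}e^{-\lambda_jx},&\lambda_j\text{ fast},\\ b_j\,e^{-T}e^{-\lambda_j(x-T)},&\lambda_j\text{ slow}.\end{cases}\tag{4.3}$$

Let $I(\lambda)=[1/\lambda,2/\lambda]$ for a fast rate and $I(\lambda)=[T-1,T]$ for a slow rate. For an admissible mixture, $nH^2\le CL$. Hence $\nu(\sqrt{f/f^*}-1)^2\preceq1$ at some point of $I(\lambda_j)$, and $h-h^*\preceq\beta$ at that point. Subtract (4.2) and note that the terms (4.3) are positive. This gives
$$0<b_j\preceq1.\tag{4.4}$$
Cover this range by one interval centered at $0$ with radius $L^{-C_1}$, and by $O(\log L)$ intervals whose radii are one tenth of their centers. The constant $C_1$ is chosen in the next proof.

Once the integer parts of all the $\log_+\lambda_j$ are specified, at most $(\log L)^C$ boxes are needed.

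**Lemma 4.1.** *On the complex extension of each box, $(x\,d/dx)^i(h-h^*)\preceq\beta$ for $0\le i\le2$ and $x>0$. On $\mathcal X$,*
$$ce^{-x}\le|h|\preceq e^{-x},\qquad f/f^*-1\preceq\nu^{-1/2}.$$

*Proof.* For $\lambda^0\preceq n^{1/r^*}$ and fixed $i$, the definition of $\beta$ gives
$$\begin{aligned}n^{-1/2}(\lambda^0)^{r^*/2}e^{-\zeta x}&\preceq\beta&&\text{if }\zeta\ge(1-2/L)\max(1/2,\lambda^0/2),\\ (1+x)^ie^{-T}e^{-\zeta(x-T)}&\preceq\beta&&\text{if }1/(CL)\le\zeta\le\lambda^\dagger .\end{aligned}\tag{4.5}$$
The first claim follows from (4.2)–(4.5) and $y^ie^{-y}\le CL^ie^{-(1-1/L)y}$. By (4.1), $\Lambda-1\preceq n^{-1/2}$. This gives the upper bound on $|h|$ and the bound on $f/f^*-1$.

For the lower bound, the clusters contribute $h^*\{1+o(1)\}$ on $\mathcal X$. It suffices to show that each term (4.3) either has nonnegative real part or is $o(e^{-x})$. If $|b_j|\le2L^{-C_1}$, the latter holds for $C_1$ large.

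Otherwise $|\arg b_j|<1/4$. The exponential has phase of size $|\operatorname{Im}\lambda_j|\,x$ in the fast case and $|\operatorname{Im}\lambda_j|(T-x)$ in the slow case. If this is at most one, the real part is positive. If not, our choice of radii gives $(\operatorname{Re}\lambda_j-1/2)x\ge(\log L)^2/4$ or $T-x\ge(\log L)^2/2$, respectively. In both cases the term is $\preceq e^{-x}\exp\{-(\log L)^2/8\}$. ∎

We now express (2.1) in a form that stays regular when rates coincide. List each rate twice as $\zeta_1,\ldots,\zeta_d$, with centers $\zeta_a^0$. Rates in $J_l$ have center $\lambda_l^*$ and are listed consecutively. The fast rates occupy positions $1,\ldots,a_0$, in order of decreasing center. Using divided differences in $\zeta$, define
$$v_a(x)=\begin{cases}n^{-1/2}(\zeta_a^0)^{r^*/2}\,\zeta_1^0\cdots\zeta_{a-1}^0\;e^{-\zeta x}[\zeta_1,\ldots,\zeta_a],&a\le a_0,\\ e^{-T}\,e^{-\zeta(x-T)}[\zeta_{a_0+1},\ldots,\zeta_a],&a>a_0.\end{cases}\tag{4.6}$$

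By the Hermite–Genocchi formula, $|e^{-\zeta x}[\zeta_1,\ldots,\zeta_a]|$ is at most the convolution on $(0,\infty)$ of the functions $e^{-x\operatorname{Re}\zeta_b}$, $b\le a$. This is at most
$$e^{-\zeta'x}\prod_{b<a}(\operatorname{Re}\zeta_b-\zeta')^{-1},\qquad \zeta'=(1-1/L)\min_{b\le a}\operatorname{Re}\zeta_b .$$
For slow rates, the same formula gives the bound $|x-T|^{a-a_0-1}\max_{b>a_0}|e^{-\zeta_b(x-T)}|$. Derivatives may be taken under the Hermite–Genocchi integral and bounded as in Lemma 4.1. Thus (4.5) yields
$$(x\,d/dx)^iv_a\preceq\beta\qquad(0\le i\le2).\tag{4.7}$$

The individual roots of $q$ need not be holomorphic in its coefficients. For a cluster in positions $a'<a\le a''$, we therefore replace $v_a$ by
$$n^{-1/2}\zeta_1^0\cdots\zeta_{a'}^0\,\{(\zeta-\lambda_l^*)^{a''-a}e^{-\zeta x}\}[\zeta_1,\ldots,\zeta_{a''}].$$
These functions are symmetric in the roots, and hence holomorphic in the coordinates. By Leibniz's rule, the change of basis is triangular and bounded, with bounded inverse. Either basis may be used in estimates.

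Put $s_0=n^{-1/2}\log x$ and $s_a=v_a/h$, and write $\mathbf s=(s_0,\ldots,s_d)$. Define
$$S(\xi)=\sum_{x_i\in\mathcal X}\mathbf s(x_i)-n\int\mathbf s f .$$
For $a\ge1$, $s_af$ means $x^{r-1}v_a/\Lambda$, so $S$ is holomorphic on the complex extension. On $E$, distinct roots in the box give distinct zeros of $S$.

### 4.2 An upper bound in each box

We verify the two conditions of Lemma 2.6. By Lemma 4.1 and (4.7),
$$(x\,d/dx)^i\mathbf s\preceq\nu^{-1/2}\quad\text{on }\mathcal X\qquad(0\le i\le2).\tag{4.8}$$
Decompose $S$ as
$$S=n(P_n-P^*)(\mathbf s1_{\mathcal X})+n\int_{\mathcal X}\mathbf s(f^*-f)-n\int_{\mathcal X^c}\mathbf sf .$$
The variance of the first term and the size of the second are both $\preceq\int_{\mathcal X}dx/x\preceq1$. The third is $\preceq1$ by (4.1), (4.7) and Lemma 4.1. Hence
$$\mathbb E|S(\xi)|\preceq1.\tag{4.9}$$

For condition (b), we show that moving the observations moves $S$ in $d$ independent directions. Let $g(x)=\sqrt{\nu(x)}\,x\,\mathbf s'(x)$.

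**Lemma 4.2.** *On $E$, for each admissible mixture in a box, there are observations $y_1,\ldots,y_d$ and a $d\times(d+1)$ matrix $R$ with entries $\preceq1$ such that $Rg(y_b)=e_b$ for all $b$.*

*Proof.* For $t\in\mathbb R^{d+1}$ let $s=t\cdot\mathbf s$, and write $\|s\|=\sup_{\mathcal X}\sqrt\nu\,|s|$.

*Step 1: $|t|\preceq\|s\|$.* On $\mathcal X$,
$$t_0n^{-1/2}h\log x+\sum_{a\ge1}t_av_a=hs\preceq\|s\|\beta .$$
Let $\mathcal L_a=\prod_{b<a}(d/dx+\zeta_b)/(1+\zeta_b)$. In the basis (4.6), it annihilates $v_1,\ldots,v_{a-1}$.

The operators $\mathcal L_{d+1}$ lie in a compact family of nonzero operators with constant coefficients, none of which annihilates $h^*\log x$. Also $h\to h^*$ uniformly on $[1,2]$. So there is a finite set of smooth test functions supported in $[1,2]$, one of which has an integral of size at least $c$ against $\mathcal L_{d+1}(h\log x)$. Integration by parts gives $t_0\preceq\|s\|$.

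For $1\le a\le d$, $\mathcal L_av_a$ is a multiple of $e^{-\zeta_ax}$ whose modulus is $\succeq\beta$ on $I(\zeta_a)$. For a slow rate, this uses its distance of at least $2/L$ from the fast rates. Take a fixed nonnegative bump function, rescaled to $I(\zeta_a)$. The adjoint of $\mathcal L_a$ keeps it bounded, because $1/|I(\zeta_a)|\le C(1+\zeta_b)$ for $b<a$. Moreover, $\beta$ varies by a bounded factor on $I(\zeta_a)$. Integration by parts gives
$$t_a\preceq\|s\|+|t_0|+\sum_{b>a}|t_b| .$$
Downward induction on $a$ completes the step.

*Step 2: $\|xs'\|\preceq\max_i|t\cdot g(x_i)|$.* The function $W=h^2xs'$ is a combination of the functions $x^pe^{-(\lambda_j+\lambda_{j'})x}$ with $p\le2$. Lemma 2.4 applies to it with $K=3m^2$ and $\bar\zeta=2\lambda_m$.

For $x\le(L^4/n)^{1/r^*}$, use the $K$ smallest observations as nodes. By E1, $\bar\zeta x_{(K)}\le C\log L$.

For larger $x\in\mathcal X$, put $x'=\min(x,L-5\log L)$. By E2, each of the $2K$ consecutive intervals of length $x'/L$ immediately below $x'$ contains an observation. Take a node from every second interval. All these nodes are at most $x$.

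In both cases the coefficients in Lemma 2.4 are $\preceq1$, and $\sqrt{\nu(x)}\,e^{2x}\preceq\sqrt{\nu(y)}\,e^{2y}$ at each node $y$. The bounds on $h$ in Lemma 4.1 give the claim.

*Step 3.* If $s(1)=0$, integrating $s'$ from $1$ gives $\|s\|\preceq\|xs'\|$, since $\nu(y)\succeq\nu(x)$ for $y$ between $1$ and $x$. Therefore $|t|\preceq\max_i|t\cdot g(x_i)|$ on a subspace of dimension at least $d$.

We can now choose $y_1,\ldots,y_d$ successively so that each $g(y_b)$ is at distance $\succeq1$ from the span of the earlier ones. Since $g\preceq1$, the matrix with these columns has a left inverse with entries $\preceq1$. ∎

**Lemma 4.3.** *With probability tending to one, for every integer vector $(i_1,\ldots,i_m)$, at most $(\log L)^C$ roots satisfy $\lfloor\log_+\lambda_j\rfloor=i_j$ for all $j$.*

*Proof.* Fix a box, and let $\mathcal K$ be the set of admissible mixtures that it covers. By (4.8) and Cauchy's estimates, $g$ is Lipschitz in $(\log x,\xi)$ on $|\xi|\le3/2$, with constant $\preceq1$.

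Partition $\mathcal X$ into cells of logarithmic length between $L^{-C_2}/2$ and $L^{-C_2}$. Fix a real $\xi$ within $L^{-C_2}$ of a point of $\mathcal K$, and condition on which cell contains each observation. If this allocation is compatible with $E$, choose one sample in $E$ that realizes it and apply Lemma 4.2 to that sample.

For $C_2$ large, this gives distinct occupied cells $I_b\ni y_b$ and a matrix $R$ such that, at the parameter $\xi$,
$$|Rg(x)-e_b|\le1/(4d)\qquad\text{for all }x\in I_b .$$
These choices depend on the data only through the allocation. The number $N_b$ of observations in $I_b$ satisfies $N_b\succeq\nu(y_b)$. This follows from E2 if $nP^*(I_b)\ge L^2$, and from $N_b\ge1$ otherwise.

Condition also on the observations outside these cells. Those in $I_b$ have the form $\chi_b(U_{bi})$, where $\chi_b$ is the conditional quantile function and the $U_{bi}$ are independent and uniform. At $x=\chi_b(u)$,
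$$\frac d{du}R\,\mathbf s(\chi_b(u))=\frac{P^*(I_b)}{xf^*(x)\sqrt{\nu(x)}}\,Rg(x).$$
The scalar factor equals $\sigma_b\{1+o(1)\}$ throughout the cell, for a constant $\sigma_b\succeq\nu(y_b)^{-1/2}$. Applying Lemma 2.5 to $RS$ gives
$$\Pr\{E,\ |S(\xi)|\le\delta\}\preceq\delta^d .$$

Together with (4.9), this verifies the conditions of Lemma 2.6 with $A=L^{C_3}$, for any sufficiently large $C_3$. The total number of boxes is $\preceq1$. For $C_3$ large, a union bound shows that with probability tending to one every box contains at most $C(\log L)^d$ roots. Each integer vector requires at most $(\log L)^C$ boxes. ∎

### 4.3 Roots with separated excess components

Call $t=(t_1,\ldots,t_k)$ *$a$-separated* if
$$t_1\ge a,\qquad t_{j+1}-t_j\ge a,\qquad t_k\le L/r^*-a .$$
For a root, put $t_j=\log\lambda_{m^*+j}$, and let $\omega=\sqrt L$. The $m^*$ smallest rates of an admissible mixture are bounded. Admissible roots that are not $\omega$-separated therefore occupy only $O(\omega L^{k-1})$ integer vectors. By Lemma 4.3, the number of roots that are not $\omega$-separated is $o_p(L^k)$.

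It remains to count the separated roots. We drop the constraint $\int f=1$ and use
$$\tilde\ell_n(f)=\ell_n(f)-n\int f,\qquad f=x^{r-1}\sum_jc_je^{-\lambda_jx}.$$
For a density $f$, we have $\tilde\ell_n(e^\gamma f)=\ell_n(f)+n\gamma-ne^\gamma$. Thus $\tilde\ell_n$ has the same stationary points as $\ell_n$, with one additional negative Hessian eigenvalue.

Let $u$ be $\sqrt n$ times the deviation of $(r,(c_l,\lambda_l)_{l\le m^*})$ from its true value. Let $\dot s$ be the derivative of $\log f$ in these parameters at $f^*$. Then $\mathcal I=P^*(\dot s\dot s^\top)$ is positive definite, and $U_n=\sqrt n(P_n-P^*)\dot s=O_p(1)$. Define
$$g_t(x)=\Big\{\frac{(2e^t)^{r^*}}{h^*(0)\Gamma(r^*)}\Big\}^{1/2}\exp(-e^tx),$$
and write the $j$th excess term of $h$ as $n^{-1/2}b_jh^*(0)g_{t_j}(x)$. By (3.3) and (4.4), every admissible separated root has $|u|,|b|\le A/2$, where $A=L^C$ and $C\ge2$.

Let $Z$ be the centered stationary Gaussian process with covariance
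$$\operatorname{cov}\{Z(t),Z(t')\}=\cosh\{(t-t')/2\}^{-r^*}.$$
A process of this kind underlies the divergence of the likelihood ratio statistic for homogeneity (Hartigan, 1985; for Gamma mixtures, Liu et al., 2003). Those works concern its supremum. Here we need all its critical points.

**Lemma 4.4.** *For each $n$, the sample and $Z$ can be coupled so that*
$$\tilde\ell_n(f)-\tilde\ell_n(f^*)=u^\top U_n-\tfrac12u^\top\mathcal Iu+\sum_{j=1}^k\{b_jZ(t_j)-\tfrac12b_j^2\}+\varepsilon_n(u,b,t).$$
*With probability tending to one, $\varepsilon_n$ and its first three derivatives are $O(e^{-c\omega})$, uniformly over $|u|,|b|\le A$ and $(\omega/3)$-separated $t$.*

*Proof.* Call a quantity negligible if it is $O(e^{-c\omega})$ for some $c>0$. Allow complex parameters, with $|u|,|b|<2A$ and $t$ within distance one of an $(\omega/3)$-separated vector. Put
$$Q=f/f^*-1,\qquad Q_0=n^{-1/2}\Big(u^\top\dot s+\sum_jb_jg_{t_j}\Big).$$
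Since $n^{-1/2}|g_{t_j}|\le Ce^{-r^*\omega/6}$, the quantity $\sup_{\mathcal X}|Q|$ is negligible. The difference $Q-Q_0$ consists of a second-order Taylor remainder in $u/\sqrt n$ and the terms
$$n^{-1/2}b_jg_{t_j}\{x^{r-r^*}h^*(0)/h^*(x)-1\}.$$
Hence $nP^*|Q-Q_0|^2\preceq n^{-1}+e^{-2\operatorname{Re}t_1}$, which is negligible.

Gamma integrals give
$$P^*g_t^2=1+O(e^{-\operatorname{Re}t}),\qquad P^*|g_tg_{t'}|\le Ce^{-r^*|\operatorname{Re}(t-t')|/2},\qquad P^*|\dot sg_t|\preceq e^{-r^*\operatorname{Re}t/2}.$$
Thus $nP^*|Q|^2\preceq1$, and $nP^*(Q^21_{\mathcal X})$ differs negligibly from $u^\top\mathcal Iu+\sum_jb_j^2$. On $E$,
$$\tilde\ell_n(f)-\tilde\ell_n(f^*)=n(P_n-P^*)Q+nP_n[\{\log(1+Q)-Q\}1_{\mathcal X}].$$
Both $nP^*(|Q|^31_{\mathcal X})$ and the variance of $nP_n(Q^21_{\mathcal X})$ are negligible. This proves the expansion with $Z_n(t)=\sqrt n(P_n-P^*)g_t$ in place of $Z(t)$, and with a holomorphic remainder whose mean modulus is negligible.

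Komlós, Major and Tusnády (1975) couple the uniform empirical process with a Brownian bridge so that their uniform distance is at most $CL/\sqrt n$ with probability tending to one. The total variation of $g_t$ is $O(e^{r^*\operatorname{Re}t/2})$. After integration by parts, $Z_n(t)$ therefore differs negligibly from
$$\int g_t\sqrt{f^*}\,dB-(P^*g_t)\int\sqrt{f^*}\,dB,$$
where $B$ is a Brownian motion. Define
$$Z(t)=\int_0^\infty g_t(x)\{h^*(0)x^{r^*-1}\}^{1/2}dB(x).$$
It has the stated covariance. Its difference from the preceding process is holomorphic and has negligible variance.

The complex parameter region has volume $\preceq1$. The mean value inequality, Markov's inequality and Cauchy's estimates make all these bounds uniform, together with derivatives. ∎

*Proof of Theorem 4.1(b).* With probability tending to one, throughout $[0,L/r^*]$,
$$\max_{0\le i\le3}|Z^{(i)}|\le L,\qquad |Z|+|Z'|\ge L^{-4},\qquad |Z'|+|Z''|\ge L^{-4}.\tag{4.10}$$
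The first bound follows from stationarity and the finite second moment of the supremum over a unit interval. Given the first, a failure of another keeps the corresponding sum below $3L^{-4}$ on an interval of length $L^{-5}$. The pairs $(Z,Z')$ and $(Z',Z'')$ have bounded densities, so the expected length of the set of such points is $O(L^{-7})$. Markov's inequality gives (4.10).

When $b_j=0$, the remainder $\varepsilon_n$ does not depend on $t_j$. Hence $b_j^{-1}\partial_{t_j}\varepsilon_n$ and its first derivatives are also $O(e^{-c\omega})$. After the equation for $t_j$ is divided by $b_j$, the likelihood equations are a perturbation, of $C^1$ size $O(e^{-c\omega})$, of
$$\mathcal Iu=U_n,\qquad b_j=Z(t_j),\qquad Z'(t_j)=0\qquad(j\le k).\tag{4.11}$$
By (4.10), every $\omega$-separated root is at distance $\preceq e^{-c\omega}$ from a solution of (4.11). By the inverse function theorem, each $(\omega/2)$-separated solution of (4.11) has exactly one solution of the perturbed system that close to it. Its weights are positive exactly when all the $Z(t_j)$ are positive.

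The Hessian at such a root differs by $\preceq e^{-c\omega}$ from a block diagonal matrix with blocks $-\mathcal I$, $-1$ and $Z(t_j)Z''(t_j)$. By (4.10), it is nonsingular and has one positive eigenvalue for each $t_j$ that is a local minimum of $Z$.

Thus the $\omega$-separated roots inject into the $k$-element sets of critical points of $Z$ in $[0,L/r^*]$ at which $Z>0$. The image contains every such set that is $2\omega$-separated.

We now count these critical points. Expanding the covariance gives
$$\operatorname{var}Z'=r^*/4,\qquad \operatorname{var}Z''=r^*(3r^*+2)/16 .$$
By Rice's formula, a smooth centered stationary Gaussian process $Y$ has on average $\pi^{-1}(\operatorname{var}Y'/\operatorname{var}Y)^{1/2}$ zeros per unit length (Cramér and Leadbetter, 1967). By symmetry, the critical points with $Z>0$ therefore have intensity $\sqrt{3r^*+2}/(4\pi)$. Excursions above zero have intensity $\sqrt{r^*}/(4\pi)$, and each contains one more maximum than minimum. Positive maxima and positive minima thus have intensities $r^*\kappa_+$ and $r^*\kappa_-$.

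The covariance tends to zero, so $Z$ is ergodic. In each interval $[aL/r^*,a'L/r^*]$, the two counts are $\{(a'-a)\kappa_\pm+o_p(1)\}L$. In particular, the points are asymptotically uniformly spread, and only $o_p(L^k)$ of the $k$-element sets fail to be $2\omega$-separated.

Choosing $k-i$ maxima and $i$ minima gives the limit for $N_{n,i}$. Summing over $i$ and adding the $o_p(L^k)$ roots that are not separated gives the limit for $N_n$. ∎

## 5. Consequences for numerical computation

### 5.1 EM algorithm

Equations (2.2) are the fixed-point equations of the unpenalized EM algorithm. Suppose that a run converges to a mixture with $m$ distinct components and positive weights. Almost surely for large $n$, and whatever the initial value, its limit satisfies Theorem 3.1 if $m\ge m^*$. If $m=m^*$, the limit is the MLE and no further starts are needed. We do not claim that every run has such a limit, since components may merge or lose their weight.

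### 5.2 A known shape parameter

The proof of Lemma 3.1 uses the shape equation in an essential way. An incorrect limit must have $r_0<r^*$, so its left tail is too heavy for any component to settle on the smallest observations. This protection is lost when the shape is fixed.

**Theorem 5.1.** *Let $m=m^*=2$, and hold $r$ at $r^*$. With probability bounded away from zero for large $n$, the likelihood has a local maximum with two distinct components, one of which has weight between $1/(2n)$ and $2/n$.*

*Proof.* Fix a small $a>0$. Consider the event that exactly one observation is below $n^{-1/r}$, and that it is below $an^{-1/r}$. Its probability has a positive limit. Conditionally on it, $\sum_{i\ge2}(n^{1/r}x_{(i)})^{-2r}$ has a mean bounded independently of $a$. We may therefore also require this sum to be at most a constant $C_0$, and the sample mean $\bar x$ to be near its expectation.

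Label the components so that the first has the smaller mean. Consider the box on which $n\alpha_1$, $\mu_1/x_{(1)}$ and $\mu_2/\bar x$ all lie in $[1/2,2]$. We have
$$\frac{w_1(x)}{w_2(x)}=\frac{\alpha_1}{\alpha_2}\Big(\frac{\mu_2}{\mu_1}\Big)^r\exp\{-rx(1/\mu_1-1/\mu_2)\}.$$
Uniformly on the box, this gives $w_1(x_{(1)})\ge1-Ca^r$ and
$$\sum_{i\ge2}w_1(x_{(i)})\frac{x_{(i)}}{x_{(1)}}\le\frac C{nx_{(1)}^r}\sum_{i\ge2}\Big(\frac{x_{(i)}}{x_{(1)}}\Big)^{-2r}\le CC_0a^r .$$
For small $a$ and large $n$, one EM step therefore maps the box into its interior. An EM step strictly increases the likelihood except at a fixed point. Hence a maximizer over the box is a fixed point, lies in the interior, and is a local maximum. ∎

## 6. Discussion and observations

For a correctly specified Gamma mixture with a structural shape and fixed order $m\ge m^*$, multiple roots persist in large samples exactly when the order is too large. All but a vanishing fraction of them consist of an accurate fit to the true components and $k$ tiny components that follow noise in the left tail. None of them affects consistency. Given an upper bound $M\ge m^*$, the largest order $m\le M$ with exactly one root equals $m^*$ with probability tending to one.

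The count grows slowly. For the income data of He and Chen (2020), with $n=17{,}159$ and a shape near $2.2$, $\kappa_+\log n$ is only about $0.8$. Theorem 4.1(b) should not be used as a numerical approximation at such sample sizes. Our results do not cover underfitted or misspecified models, growing orders, or likelihoods with a penalty on the weights.
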